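# What the HSIC regularizer does to dose-response estimates: trace-norm shrinkage of selection bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Bellot, Dhir and Prando (2022) train dose-response models with a penalty on the Hilbert–Schmidt Independence Criterion (HSIC) between a learned representation and the dosage. We ask what this penalty does to the predictions once the representation is optimized, and when it improves them. With the prediction head measured in the norm that defines HSIC, the penalty equals the trace norm of the selection bias implied by the predictor. This holds for linear, Gaussian and Laplace kernels alike, and for smooth one-to-one representations. The identity gives the best value of the HSIC generalization bound and a formula for the bias of the regularized predictor. In confounded finite-dimensional models, we then prove that regularization lowers the leading term of the counterfactual error if and only if the true selection bias has less than maximal rank. This is impossible with a binary treatment. With a dosage, the error can fall by an arbitrarily large factor.

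## 1 Introduction

Choosing a dose for a patient requires predicting the response to doses that similar patients seldom receive. In observational records the dose depends on the patient's covariates, so a model can fit the observed pairs well and still predict poorly at other doses.

Bellot et al. [4], extending Shalit et al. [18], bound the counterfactual error by the factual error plus $B_\phi\cdot\mathrm{IPM}(\phi)$. The integral probability metric (IPM) measures dependence between a representation $\phi(X)$ and the treatment, and $B_\phi$ is the norm of the loss in the corresponding function class. They use HSIC as a regularizer and report gains for both individual and average dose-response curves.

The bound does not explain these gains. A one-to-one representation retains all information about the dosage. Moreover, one predictor can be written with many representations, each with a different HSIC. We therefore ask: *which penalty on predictions does HSIC induce, and for which problems is it useful?* We obtain three results.

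1. *The penalty.* It is exactly the trace norm of a selection-bias operator (Theorem 1).
2. *The bias.* The regularized predictor moves along an inverse-propensity direction. It preserves contrasts between individuals with the same propensity, while its average curve tends to the unadjusted regression on dosage (Theorem 2).
3. *The benefit.* Under confounding, there is a first-order gain precisely when the selection bias is rank deficient (Theorem 3).

We also show that the regularizer can beat a doubly robust estimator at estimating the average curve.

## 2 Preliminaries

Let $X\in\mathbb R^d$ be the covariates, $T$ the treatment-dosage pair and $Y(t)$ the square-integrable potential outcomes. Put $m(x,t)=\mathbb E[Y(t)\mid x]$. We write $|\cdot|$ for Euclidean, Hilbert and Hilbert–Schmidt norms, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|\cdot\|_*$ for the trace norm, the sum of the singular values.

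**Assumption 1** (Unconfoundedness and consistency). *$Y(t)$ is independent of $T$ given $X$, and $Y=Y(T)$, so that $\mathbb E[Y\mid X,T]=m(X,T)$.*

**Assumption 2** (Dose basis). *$m(x,t)=\psi(t)^\top a_0(x)$, where $\psi$ is a known bounded map into $\mathbb R^L$ and $a_0(X)$ is square-integrable.*

Examples of $\psi$ are the splines used by VCNet [14] and the dose-bin indicators used by DRNet [17]. Predictors have the form $f_a(x,t)=\psi(t)^\top a(x)$. With $T'$ a copy of $T$ independent of $X$, the population versions of the two error measures of [4] are
$$
\mathrm{MISE}(a)=\mathbb E\big[(\psi(T')^\top(a-a_0)(X))^2\big],\qquad
\mathrm{AMSE}(a)=\mathbb E\big[(\psi(T')^\top\mathbb E[(a-a_0)(X)])^2\big].
$$

HSIC involves two kernels. The treatment kernel $\kappa$ is measurable, satisfies $\kappa(t,t)\le1$, and has a separable reproducing kernel Hilbert space (RKHS) $H$. Put
$$
\chi(t)=\kappa(t,\cdot),\qquad u(x)=\mathbb E[\chi(T)\mid x]-\mathbb E\chi(T).
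$$
The representation kernel $k$ has RKHS $H_k$. We call it *radial* if
$$
k(\zeta,\zeta')=\int e^{-\nu|\zeta-\zeta'|^2}\,\pi(d\nu)
$$
for a probability measure $\pi$ on $(0,\infty)$, and *smooth* if also $\int\nu\,d\pi<\infty$. Gaussian, Laplace and Matérn kernels of every bandwidth are radial. Gaussian kernels are smooth.

**Assumption 3** (Kernel). *The kernel $k$ is linear or radial. If it is radial and not smooth, some coordinate of $X$, say $X_1$, has a density.*

With the linear kernel, representations are taken to be square-integrable.

### 2.1 Related work

The bounds of [4, 18] have been developed for reweighting [7], for continuous treatments with a Kullback–Leibler penalty [8], and for many treatments [10]. These works bound the error from above. Melnychuk et al. [11] study the confounding caused by non-invertible representations. Closest to our question is [12], which considers a binary treatment. It argues that balancing relies on low heterogeneity in regions of low overlap and cannot generally replace Neyman orthogonality. Theorem 3 agrees with this negative assessment for binary treatments, and identifies exactly when HSIC helps with richer treatments. For invariant representation learning, Sadeghi et al. [16] solve a related trade-off using a simplified dependence measure. We know of no earlier derivation of the penalty that HSIC induces on dose-response predictions, or of the rank criterion.

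Several of our tools are classical. The factorization formula for the trace norm is familiar from [20], and the behaviour of smooth kernels at small scales is known as the flat limit [3]. Our local asymptotics follow Knight and Fu [9] and Bach [2], and the derivative of the risk uses Stein's identity [21]. Theorem 3(c) adapts a standard argument for low-rank regression [13].

## 3 The regularizer as a penalty on predictions

This section computes the induced penalty and derives its consequences. Proofs are in the Appendix.

### 3.1 Definitions and the value of the penalty

**Definition 1** (Selection-bias operator). *For a square-integrable vector-valued function $a$, define the operator $M_a$ on $H$ by*
$$
M_av=\mathrm{Cov}(a(X),v(T))=\mathbb E[a(X)\langle u(X),v\rangle].
$$
*Write $M_0=M_{a_0}$.*

By unconfoundedness, $\psi(t)^\top M_0v=\mathrm{Cov}(Y(t),v(T))$. Thus $M_0$ records how the outcome under one dose varies with the dose actually received. For example, an additive response $m(x,t)=m_1(x)+m_2(t)$ gives rank at most one, however strong the confounding is.

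**Definition 2** (Objective). *A head is a tuple $h\in H_k^L$, with $\|h\|^2=\sum_l\|h_l\|_{H_k}^2$. Together with a representation $\phi$, it defines $a=h\circ\phi$. For an independent copy $X'$ of $X$, put*
$$
\mathrm{IPM}(\phi)^2=\mathrm{HSIC}(\phi(X),T)=\mathbb E\big[k(\phi(X),\phi(X'))\langle u(X),u(X')\rangle\big].\tag{1}
$$
*The regularized objective is*
$$
\mathbb E\big[(Y-f_{h\circ\phi}(X,T))^2\big]+2\gamma\,\|h\|\,\mathrm{IPM}(\phi).\tag{2}
$$

The factor $\|h\|$ plays the role of $B_\phi$, which the algorithm of [4] absorbs into a constant. Some such factor is needed, since shrinking $\phi$ otherwise removes the penalty without changing any prediction. A Lipschitz constant would not suffice: for a radial kernel and atomless $X$, the representation $(a(x),Nx)$ has IPM tending to zero as $N\to\infty$, with a coordinate projection as its head.

**Theorem 1** (The induced penalty). *Under Assumption 3, every pair with $h\circ\phi=a$ satisfies $\|h\|\,\mathrm{IPM}(\phi)\ge\|M_a\|_*$. If $a$ is bounded and $C^2$, then*
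$$
\inf_{h\circ\phi=a}\|h\|\,\mathrm{IPM}(\phi)=\|M_a\|_*.\tag{3}
$$
*The infimum is unchanged if $\phi$ must be a one-to-one $C^2$ map into the unit sphere of $\mathbb R^{L+d+5}$. Moreover,*
$$
\lim_{\lambda\downarrow0}\ \inf_{h\circ\phi=a}\big\{\lambda\|h\|^2+\lambda^{-1}\mathrm{IPM}(\phi)^2\big\}=2\|M_a\|_*.\tag{4}
$$
*For the linear kernel and unnormalized $\phi$, the infimum in (4) equals $2\|M_a\|_*$ for every $\lambda>0$.*

The choice of $k$ and its bandwidth therefore disappear from the problem. Although a radial kernel detects every form of dependence, only the conditional means $\mathbb E[a(X)\mid T]$ end up being penalized. Neither invertibility nor unit-norm normalization changes this.

Equation (4) covers the additive penalty $\gamma_1\mathrm{HSIC}+\gamma_2\|h\|^2$. It corresponds to $\gamma=\sqrt{\gamma_1\gamma_2}$, exactly for the linear kernel and in the limit $\gamma_2/\gamma_1\to0$ for radial kernels.

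The identity also applies to a loss in place of a predictor. For a loss $\ell(x,t)$, write $\epsilon_F=\mathbb E\ell(X,T)$ and $\epsilon_{CF}=\mathbb E\ell(X,T')$.

**Corollary 1** (Best value of the generalization bound). *Fix a predictor whose expected loss is a finite sum $\ell(x,t)=\sum_jw_j(x)v_j(t)$, with $w$ bounded and $C^2$ and the $v_j$ orthonormal in $H$. Optimized over one-to-one $C^2$ representations, the HSIC bound of [4, Theorem 1] is*
$$
\epsilon_{CF}-\epsilon_F\le\|M_w\|_*.
$$
*The actual gap is $-\operatorname{tr}M_w$, where the $j$th coordinate vector is identified with $v_j$.*

### 3.2 The predictor selected by the objective

Put $G(x)=\mathbb E[\psi(T)\psi(T)^\top\mid x]$. A lower bound on $G$ is an overlap condition.

**Theorem 2** (Population solution). *Suppose that Assumptions 1–3 hold and that $G(X)\succeq g_0I$ almost surely, for some $g_0>0$. Along every minimizing sequence of (2), $h\circ\phi$ converges in $L^2$ to the same function $a_\gamma$. It satisfies*
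$$
a_\gamma(x)=a_0(x)-\gamma\,G(x)^{-1}Zu(x)\tag{5}
$$
*for an operator $Z$ with $\|Z\|_{\rm op}\le1$ and $\langle Z,M_{a_\gamma}\rangle=\|M_{a_\gamma}\|_*$.*

*If $\kappa$ is characteristic, then as $\gamma\to\infty$ the average curve $\psi(t)^\top\mathbb Ea_\gamma(X)$ tends to the least-squares regression of $Y$ on $\psi(T)$ alone.*

The bias in (5) depends on $x$ only through the propensity $p(\cdot\mid x)$. Hence the difference between the response curves of two individuals with the same propensity is recovered exactly, for every $\gamma$. This proves a precise form of the suggestion in [4, Section 3.3] that the regularizer keeps effect modifiers. The last statement shows that strong regularization undoes the adjustment for confounding, even with one-to-one representations.

### 3.3 When regularization improves the estimate

At the population level the penalty only adds bias. Any benefit must come from reduced variance, which we study in a finite-dimensional model.

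**Assumption 4** (Finite-dimensional model). *$a_0(x)=B_0z(x)$ for a known bounded $C^2$ map $z$ into $\mathbb R^D$. The variance $\mathrm{Var}(Y\mid X,T)=\sigma^2>0$ is constant. The operator $\Sigma$ on $L\times D$ matrices defined by $\langle V,\Sigma V\rangle=\mathbb E[(\psi(T)^\top Vz(X))^2]$ is positive definite.*

This allows an arbitrary $a_0$ when $X$ takes finitely many values. Put
$$
C=M_z,\qquad q=\operatorname{rank}C,\qquad r=\operatorname{rank}M_0.
$$
Since $M_0=B_0C$, the largest possible value of $r$ is $\min(L,q)$.

Take a linear or smooth kernel and $n$ independent observations. Minimize the empirical version of (2) over all pairs with $h\circ\phi=Bz$ for some $B$. By Theorem 1 applied to the empirical distribution, this is the convex program
$$
\hat B\in\arg\min_B\ \frac1n\sum_{i=1}^n\big(Y_i-\psi(T_i)^\top Bz(X_i)\big)^2+2\gamma_n\|B\hat C\|_*,\tag{6}
$$
where $\hat C$ is the empirical version of $C$.

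**Theorem 3** (Rank criterion). *Suppose that Assumptions 1, 2 and 4 hold and that $r\ge1$. Let $\gamma_n\ge0$ be deterministic, with $\sqrt n\,\gamma_n\to c\in[0,\infty]$. If $c=\infty$, then $n\,\mathrm{MISE}(\hat Bz)\to\infty$ in probability. Otherwise $n\,\mathrm{MISE}(\hat Bz)$ converges in distribution. The mean $R(c)$ of the limit has the following properties.*

*(a) If $r=\min(L,q)$, then $R(c)=R(0)+K_0c^2$ for some $K_0>0$.*

*(b) If $r<\min(L,q)$, then $R'(0+)<0$. Thus every sufficiently small $c>0$ improves on the unregularized estimator.*

*(c) Suppose that $\psi(T)$ and $z(X)$ each have orthonormal coordinates, with $z_1\equiv1$, and that $K^{-1}\le p(x,t)/(p(x)p(t))\le K$. Suppose also that $q=D-1$ and that the nonzero singular values of $C$ are within a factor $K$ of each other. Then*
$$
R(0)\ge\sigma^2LD/K,\qquad\inf_cR(c)\le36K^5\sigma^2\,r(L+D).
$$

Every tuning sequence has a subsequence covered by the theorem, so (a) rules out all deterministic choices of $\gamma_n$.

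For a binary treatment, $u(X)$ lies on a line. Then $q\le1$, and any nonzero selection bias puts us in case (a). For a dosage, $q$ and $L$ can both be large while $r$ stays small. In the setting of (c), the regularizer then reduces the error to the order of the number of parameters in a rank-$r$ model.

### 3.4 Contrast with doubly robust estimation

By (5), the bias of the predictor is $-\gamma\alpha_Z$, where $\alpha_Z(x,t)=\psi(t)^\top G(x)^{-1}Zu(x)$. For every $a$,
$$
\mathbb E[\alpha_Z(X,T)f_a(X,T)]=\langle Z,M_a\rangle.
$$
So $\alpha_Z$ is the Riesz representer of a component of the selection bias. It is the direction in which targeted learning [22] would update a regression to estimate that component.

For example, take a binary treatment with propensity $e(x)$, and let $\psi(t)=(1-t,t)$. In each arm, $\alpha_Z$ is then an affine function of $1/e(x)$ or $1/(1-e(x))$. These are the inverse propensities used by targeted regularization [14, 19]. Targeted methods choose the step to remove bias, whereas HSIC chooses it to shrink the estimated confounding. The second choice can be better even for the average curve.

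**Corollary 2** (Average curves). *In Theorem 3, let $X$ take finitely many values and let $z$ span all functions of $X$. Let $\psi$ consist of indicators of a partition into dose bins, with conditional probabilities $e_l(x)$. Suppose that $m(x,t)=m_1(x)+m_2(t)$ and that the vectors*
$$
w_l=\mathbb E[u(X)/e_l(X)],\qquad l=1,\dots,L,
$$
*span at least two dimensions. Then the limit law of $n\,\mathrm{AMSE}(\hat Bz)$ has strictly smaller mean for small $c>0$ than for $c=0$.*

In this model the unregularized residuals sum to zero in every covariate-by-bin cell. The doubly robust correction therefore vanishes, and the comparison with $c=0$ is a comparison with the doubly robust estimator. Efficiency bounds are not contradicted, because additive responses form a lower-dimensional subset of the model.

## 4 Examples

**The benchmarks of [4].** Figure 2 of [4] shows gains from HSIC on the Synthetic and IHDP-continuous datasets. Both response surfaces have the form $g_0(t)+g_1(t)g_2(x)$, so their selection bias has rank at most one. The spline basis used there has five elements. The reported gains are thus consistent with Theorem 3(b), although the theorem does not cover those trained networks.

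**An unbounded gain.** Let $L$ be an odd prime and let $X$ be uniform on $\{1,\dots,L\}$. Let $S_{lj}$ be the Legendre symbol of $l-j$ modulo $L$. The matrix $S$ is circulant, has zero row and column sums, and satisfies $SS^\top=LI-\mathbf 1\mathbf 1^\top$. Given $X=j$, draw the dose uniformly from the $l$th of $L$ bins with probability $(1+S_{lj}/2)/L$. Let $\kappa$ indicate whether two doses share a bin.

With orthonormal bases for functions of the bin and of $X$, Theorem 3(c) applies with $D=L$ and $K=2$. Any additive response in this model with nonconstant $m_1$ has $r=1$. Regularization then reduces the asymptotic MISE from order $L^2/n$ to at most order $L/n$.

The spanning condition of Corollary 2 holds as well. The centered functions $1/e_l$ are cyclic shifts of one nonzero vector, and a cyclic shift of odd order has no real eigenvector orthogonal to $\mathbf 1$. They therefore span at least two dimensions, and $g\mapsto\mathbb E[g(X)u(X)]$ is injective on centered functions.

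## 5 Conclusion

After optimization over the representation, the HSIC regularizer is a convex penalty that favours low-rank selection bias. Under confounding, it gives a first-order gain exactly when that bias is rank deficient, which requires a treatment with more than two values.

Our results concern an unrestricted encoder and a head measured in the RKHS norm. Weight decay on all layers of a finite network is a different constraint, which we have not analysed. The rank criterion is proved in fixed dimension, with constant noise variance and deterministic tuning.

# Appendix

Appendix A states the standard results we use, and Appendix B contains the proofs.

## A Standard results

**(F1)** [1] Suppose $\beta>0$ and $k(\zeta,\zeta')-\beta\langle b(\zeta),b(\zeta')\rangle$ is positive semidefinite on a set. Then each function $\langle\theta,b(\cdot)\rangle$ on that set extends to an element of $H_k$ with squared norm at most $|\theta|^2/\beta$.

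**(F2)** [23] Let $M$ have polar factor $U$, obtained by replacing its nonzero singular values by one. Let $P$ and $Q$ be the orthogonal projections onto $(\operatorname{range}M)^\perp$ and $\ker M$. The directional derivative of the trace norm at $M$ in direction $N$ is
$$
\langle U,N\rangle+\|PNQ\|_*.
$$
This matrix formula applies to operators $H\to\mathbb R^L$, since two such operators vanish on the orthogonal complement of a common finite-dimensional subspace.

**(F3)** [15, Theorem 10.8] Pointwise convergence of convex functions on a Euclidean space to a finite limit is locally uniform. Consequently, if the limit is strongly convex, their minimizers converge to its minimizer.

**(F4)** If $\Gamma$ is a centered Gaussian $L\times D$ matrix with covariance at most $s^2I$, then
$$
\mathbb E\|\Gamma\|_{\rm op}\le s(\sqrt L+\sqrt D),\qquad\mathrm{Var}\|\Gamma\|_{\rm op}\le s^2.
$$
The first bound follows from the independent-entry case [5] by adding an independent Gaussian matrix and using Jensen's inequality. The second is the Gaussian Poincaré inequality.

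## B Proofs

### Theorem 1 (The induced penalty)

*Proof.* Let $C_\phi=\mathbb E[k(\phi(X),\cdot)\otimes u(X)]$ be the cross-covariance operator, so that $|C_\phi|=\mathrm{IPM}(\phi)$ [6]. Regard $h$ as an operator $H_k\to\mathbb R^L$, with Hilbert–Schmidt norm $\|h\|$. The reproducing property gives $M_a=hC_\phi$. Hence $\|M_a\|_*\le\|h\|\,|C_\phi|$. By the arithmetic–geometric mean inequality, the infimum in (4) is also at least $2\|M_a\|_*$.

We prove the upper bounds in four steps.

*Step 1: the linear kernel.* Let $s_1,\dots,s_L$ be the singular values of $M_a$. For $\delta>0$, put $\Lambda=(M_aM_a^\top+\delta I)^{1/4}$. Then
$$
|\Lambda|^2=\sum_l(s_l^2+\delta)^{1/2},\qquad|\Lambda^{-1}M_a|^2\le\sum_ls_l.
$$
With $\tanh$ applied coordinatewise and $\varepsilon$ small, define
$$
y(x)=(\Lambda^{-1}a(x),\,\delta\tanh x),\qquad b=\big(\varepsilon y,\sqrt{1-\varepsilon^2|y|^2}\big),\qquad\Theta=\varepsilon^{-1}(\Lambda,0,0).
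$$
The map $b$ is one-to-one and $C^2$, has unit norm in $\mathbb R^{L+d+1}$, and satisfies $\Theta b=a$.

Since $\mathbb Eu=0$ and $\mathbb E|u|^2\le1$, Cauchy–Schwarz gives $|M_w|^2\le\mathbb E|w-\mathbb Ew|^2$ for every $w$. The last coordinate of $b$ varies by $O(\varepsilon^2)$, so
$$
|M_b|^2\le\varepsilon^2\Big(\sum_ls_l+d\delta^2\Big)+O(\varepsilon^4).
$$
Fix $\eta>0$. Choosing $\delta$ and then $\varepsilon$ small, we obtain $b$, $\Theta$ and a number $\theta$ with
$$
|M_b|<\theta,\qquad|\Theta|\,\theta\le\|M_a\|_*+\eta.\tag{7}
$$
For the linear kernel, $\mathrm{IPM}(b)=|M_b|$ and the head $\Theta$ has norm $|\Theta|$. This proves (3), after padding $b$ with zeros. Rescaling $b$ and $\Theta$ by reciprocal factors proves the claim about (4) for every $\lambda$.

*Step 2: a representation for radial kernels.* Let
$$
\mathbb T=\{\xi\in\mathbb C^2:|\xi_1|=|\xi_2|=2^{-1/2}\}\subset\mathbb R^4.
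$$
For $0<\tau\le1/2$, put
$$
\phi(x)=\big(\tau b(x),\sqrt{1-\tau^2}\,\xi(x)\big).
$$
If $k$ is smooth, let $\xi(x)$ be a fixed point of $\mathbb T$ and set $\rho_\tau(\nu)=1$. Otherwise, let
$$
\xi(x)=2^{-1/2}(e^{iNx_1},e^{iN^2x_1}),\qquad\rho_\tau(\nu)=\mathbb E\,e^{-\nu(1-\tau^2)|\bar\xi-\bar\xi'|^2},
$$
where $\bar\xi,\bar\xi'$ are independent and uniform on $\mathbb T$. The oscillating coordinates will average out the singularity of $k$ on the diagonal. In both cases, $\phi$ is a one-to-one $C^2$ map into the unit sphere of $\mathbb R^{L+d+5}$.

Write $\mu=2\nu\tau^2$. For unit vectors $b,b'$,
$$
e^{-\nu\tau^2|b-b'|^2}=\sum_{j\ge0}\frac{e^{-\mu}\mu^j}{j!}\langle b,b'\rangle^j.\tag{8}
$$
Define $\beta_j=\int(e^{-\mu}\mu^j/j!)\,\rho_\tau(\nu)\,\pi(d\nu)$.

The functions $\nu\rho_\tau(\nu)$ have a $\pi$-integrable bound independent of $\tau$. In the smooth case this bound is $\nu$. In the other case it is a constant, because $\mathbb P(|\bar\xi-\bar\xi'|\le s)=O(s^2)$. Also, $\sum_{j\ge2}e^{-\mu}\mu^j/j!\le\min(\mu,\mu^2)$. Dominated convergence therefore gives, as $\tau\to0$,
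$$
\frac{\beta_1}{\tau^2}\to\int2\nu\rho_0(\nu)\,\pi(d\nu)\in(0,\infty),\qquad\sum_{j\ge2}\beta_j=o(\tau^2).\tag{9}
$$

*Step 3: the head.* In the positive semidefinite order, the kernel (8) dominates its $j=1$ term. The kernel $e^{-\nu(1-\tau^2)|\xi-\xi'|^2}$ dominates the constant $\rho_\tau(\nu)$. This is immediate when $\xi$ is fixed. On the full torus it holds because the kernel is translation invariant, has nonnegative Fourier coefficients, and has zeroth coefficient $\rho_\tau(\nu)$.

Multiplying these two inequalities and integrating over $\pi$ shows that $k$ dominates $\beta_1\langle b,b'\rangle$ on the image of $\phi$. By (F1), there is a head with
$$
h\circ\phi=\Theta b=a,\qquad\|h\|^2\le|\Theta|^2/\beta_1.\tag{10}
$$

*Step 4: the IPM.* We claim that
$$
\mathrm{IPM}(\phi)^2\longrightarrow\sum_{j\ge0}\beta_j\,\mathbb E\big[\langle b(X),b(X')\rangle^j\langle u(X),u(X')\rangle\big]\qquad(N\to\infty).\tag{11}
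$$
In the smooth case the two sides are equal, by (1) and (8).

In the other case, let $g$ be continuous on the sphere and let $(j,j')\ne(0,0)$ be integers. Since $X_1$ has a density, the Riemann–Lebesgue lemma for $H$-valued functions gives
$$
\mathbb E\big[g(b(X))\,u(X)\,e^{i(jN+j'N^2)X_1}\big]\to0.
$$
By Stone–Weierstrass, $k$ as a function of $(b,\xi,b',\xi')$ is a uniform limit of sums of products $g(b)g'(b')$ times characters of $\xi$ and $\xi'$. So in the limit we may replace $\xi(X),\xi(X')$ in (1) by $\bar\xi,\bar\xi'$, independent of $X,X'$. This proves (11).

The $j=0$ term in (11) vanishes, the $j=1$ term is $\beta_1|M_b|^2$, and each later term is at most $\beta_j$. By (7) and (9), for every sufficiently small $\tau$ and then large $N$,
$$
\mathrm{IPM}(\phi)^2\le\beta_1\theta^2.
$$
Together with (10), this gives $\|h\|\,\mathrm{IPM}(\phi)\le\|M_a\|_*+\eta$, which proves (3).

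Finally, $\beta_1$ is positive, continuous in $\tau$, and tends to zero with $\tau$. For small $\lambda$ we can therefore choose a small $\tau$ with $\beta_1=\lambda|\Theta|/\theta$. The expression in (4) is then at most $2|\Theta|\theta\le2\|M_a\|_*+2\eta$. ∎

### Corollary 1 (Best value of the generalization bound)

*Proof.* The least admissible $B_\phi$ is the least norm of a function $g\in H_k\otimes H$ with $g(\phi(x),t)=\ell(x,t)$. Projecting the second factor onto the span of the $v_j$ preserves this identity and does not increase the norm. So we may take $g=\sum_jh_j\otimes v_j$, whose norm is $\|h\|$, with $h\circ\phi=w$. Now apply (3). For the gap,
$$
\epsilon_F-\epsilon_{CF}=\sum_j\mathrm{Cov}(w_j(X),v_j(T))=\operatorname{tr}M_w.\qquad∎
$$

### Theorem 2 (Population solution)

*Proof.* Up to an additive constant, the first term of (2) is
$$
F(a)=\mathbb E[(a-a_0)^\top G\,(a-a_0)].
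$$
The map $a\mapsto M_a$ is bounded and linear on $L^2$, with adjoint $Z\mapsto Zu(\cdot)$. Hence $J(a)=F(a)+2\gamma\|M_a\|_*$ is continuous and strongly convex. It has a unique minimizer $a_\gamma$.

Bounded $C^2$ functions are dense in $L^2$. By Theorem 1, the infimum of (2) is therefore $J(a_\gamma)$, up to the same constant, and every minimizing sequence has $J(h\circ\phi)\to J(a_\gamma)$. Strong convexity gives $h\circ\phi\to a_\gamma$. The optimality condition is $G(a_\gamma-a_0)+\gamma Zu=0$, with $Z$ a subgradient of the trace norm at $M_{a_\gamma}$. This is (5).

For the last statement, let $a_\infty$ minimize $F$ on the closed subspace $\mathcal N=\{a:M_a=0\}$. Then
$$
F(a_\gamma)+2\gamma\|M_{a_\gamma}\|_*\le F(a_\infty).
$$
So $(a_\gamma)$ is bounded, and each weak limit point as $\gamma\to\infty$ lies in $\mathcal N$ and has $F$-value at most $F(a_\infty)$. Thus $a_\gamma\to a_\infty$ weakly, and $\mathbb Ea_\gamma\to\mathbb Ea_\infty$.

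Constants belong to $\mathcal N$, so $\mathbb E[G(a_\infty-a_0)]=0$. Equivalently,
$$
\mathbb E[\psi(T)\psi(T)^\top a_\infty(X)]=\mathbb E[\psi(T)Y].
$$
Each coordinate of $(\mathbb E[a_\infty\mid t]-\mathbb Ea_\infty)\,p(dt)$ is a signed measure with zero mass and zero kernel embedding. Since $\kappa$ is characteristic, it vanishes. The last display becomes $\mathbb E[\psi\psi^\top]\,\mathbb Ea_\infty=\mathbb E[\psi Y]$, the normal equations of the unadjusted regression. ∎

### Theorem 3 (Rank criterion)

*Proof.* *Step 1: the limit law.* Let $\hat B_{\rm LS}$ be the unregularized estimator and $\hat\Sigma$ the empirical version of $\Sigma$. Put
$$
W_n=\sqrt n(\hat B_{\rm LS}-B_0),\qquad\Xi_n=\sqrt n(\hat C-C),\qquad c_n=\sqrt n\,\gamma_n.
$$
The law of large numbers and the Hilbert-space central limit theorem give $(W_n,\Xi_n,\hat\Sigma)\Rightarrow(W,\Xi,\Sigma)$. Here $(W,\Xi)$ is jointly Gaussian and $W\sim N(0,\sigma^2\Sigma^{-1})$. The two are independent, because the regression noise has conditional mean zero given $(X,T)$. By Skorokhod's representation theorem, we may assume almost sure convergence.

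The matrix $\hat V_n=\sqrt n(\hat B-B_0)$ minimizes
$$
\langle V-W_n,\hat\Sigma(V-W_n)\rangle+2c_n\sqrt n\Big(\big\|M_0+n^{-1/2}(V\hat C+B_0\Xi_n)\big\|_*-\|M_0\|_*\Big).
$$
Take $U,P,Q$ as in (F2) for $M_0$, and suppose $c<\infty$. By (F2) and the Lipschitz property of the trace norm, this objective converges pointwise. Up to a term not depending on $V$, the limit is
$$
\langle V-W,\Sigma(V-W)\rangle+2c\,\omega(V),\qquad\omega(V)=\langle U,VC\rangle+\|P(VC+B_0\Xi)Q\|_*.\tag{12}
$$
By (F3), $\hat V_n$ converges to the minimizer $V_c$ of (12).

We have $n\,\mathrm{MISE}(\hat Bz)=\langle\hat V_n,A\hat V_n\rangle$, where $AV=\mathbb E[\psi\psi^\top]\,V\,\mathbb E[zz^\top]$. Both moment matrices are positive definite because $\Sigma$ is. Hence $A\succ0$ and $R(c)=\mathbb E\langle V_c,AV_c\rangle$.

*Step 2: the case $c=\infty$.* Differentiating (6) along the ray through $\hat B$ gives
$$
\langle\hat\Sigma(W_n-\hat V_n),\hat B\rangle=c_n\|\hat B\hat C\|_*.
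$$
Suppose $\hat V_n$ were bounded along a subsequence. The left side would be bounded, while $\|\hat B\hat C\|_*\to\|M_0\|_*>0$ would make the right side diverge. Thus $|\hat V_n|\to\infty$.

*Step 3: parts (a) and (b).* We have $P=0$ exactly when $r=L$. Since $\ker C\subseteq\ker M_0$, we have $CQ=0$ exactly when $r=q$.

In case (a), $\omega$ is therefore affine, with the deterministic gradient $g=UC^\top$. This gradient is nonzero, since $\langle g,B_0\rangle=\|M_0\|_*$. Then $V_c=W-c\Sigma^{-1}g$, which proves (a) with $K_0=\langle\Sigma^{-1}g,A\Sigma^{-1}g\rangle$.

In case (b), both $P$ and $CQ$ are nonzero, so some $V$ has $PVCQ\ne0$. Since $A$ is invertible, Lemma 1 below gives $R'(0+)<0$.

*Step 4: part (c).* Here $A=I$ and $K^{-1}I\preceq\Sigma\preceq KI$. Thus $R(0)=\sigma^2\operatorname{tr}\Sigma^{-1}\ge\sigma^2LD/K$.

After rescaling $c$, we may assume that the nonzero singular values of $C$ lie in $[1,K]$. Since $z_1$ is constant, $C$ and $\hat C$ map into the hyperplane with first coordinate zero. Since $q=D-1$, $C$ maps onto it. So $PB_0C=0$ implies $PB_0\Xi=0$, and $\omega$ is positively homogeneous.

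Put $\Gamma=\Sigma W$ and $V=V_c$. Differentiating (12) along the ray through $V$ gives
$$
K^{-1}|V|^2\le\langle V,\Sigma V\rangle=\langle\Gamma,V\rangle-c\langle U,VC\rangle-c\|PVCQ\|_*.\tag{13}
$$
Let $\Pi$ be the orthogonal projection onto the range of $CQ$, which has codimension $r+1$ in $\mathbb R^D$. Since $\ker C\subseteq\operatorname{range}Q$, the nonzero singular values of $CQ$ are at least one. Writing $\Pi=CQ(CQ)^+$ with the pseudoinverse gives $\|PV\Pi\|_*\le\|PVCQ\|_*$.

Next, $\Gamma-P\Gamma\Pi=(I-P)\Gamma+P\Gamma(I-\Pi)$ is an orthogonal sum of matrices of ranks at most $r$ and $r+1$. Hence
$$
\langle\Gamma,V\rangle\le\|\Gamma\|_{\rm op}\big(\sqrt{2r+1}\,|V|+\|PV\Pi\|_*\big).
$$
We also have $|\langle U,VC\rangle|\le K\sqrt r\,|V|$ and $\|PV\Pi\|_*\le\sqrt L\,|V|$. Substituting these bounds in (13) yields
$$
|V|\le K\Big(\sqrt{2r+1}\,\|\Gamma\|_{\rm op}+cK\sqrt r+\sqrt L\,(\|\Gamma\|_{\rm op}-c)_+\Big).
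$$
The covariance of $\Gamma$ is $\sigma^2\Sigma\preceq\sigma^2KI$. Choose $c=\mathbb E\|\Gamma\|_{\rm op}$. By (F4), $c^2\le2\sigma^2K(L+D)$ and
$$
R(c)\le3K^2\big[(2r+1)(c^2+\sigma^2K)+c^2K^2r+L\sigma^2K\big]\le3(8r+4)K^5\sigma^2(L+D).
$$
Since $r\ge1$, this proves (c). ∎

**Lemma 1** (Derivative of the risk). *Let $V_c$ minimize (12), and let $A$ be any positive semidefinite operator on $L\times D$ matrices. The right derivative of $\mathbb E\langle V_c,AV_c\rangle$ at $c=0$ is nonpositive. It is negative if and only if $PVCQ\ne0$ for some $V$ in the range of $\Sigma^{-1}A$.*

*Proof.* Regard matrices as vectors. The function $\omega$ is convex, with a Lipschitz constant independent of $\Xi$. Optimality in (12) gives $V_c=W-c\Sigma^{-1}g_c$, where $g_c\in\partial\omega(V_c)$ is uniformly bounded. Given $\Xi$, the variable $W$ has a density, so $\omega$ is almost surely differentiable at $W$. Therefore $g_c\to\nabla\omega(W)$ as $c\downarrow0$. By dominated convergence, the derivative in the lemma equals
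$$
-2\,\mathbb E\langle W,A\Sigma^{-1}\nabla\omega(W)\rangle.
$$

Let $\mathsf H\succeq0$ be the Hessian at zero of the smooth convex function $V\mapsto\mathbb E\,\omega(W+V)$. Differentiating the Gaussian density gives $\mathbb E[\nabla\omega(W)W^\top]=\sigma^2\mathsf H\Sigma^{-1}$. The derivative is therefore
$$
-2\sigma^2\operatorname{tr}(A\Sigma^{-1}\mathsf H\Sigma^{-1})=-2\sigma^2\big|\mathsf H^{1/2}\Sigma^{-1}A^{1/2}\big|^2.
$$
It remains to show that $\ker\mathsf H=\{V:PVCQ=0\}$.

If $PVCQ=0$, then $\omega$ is affine in direction $V$, so $\mathsf HV=0$. Otherwise, write $W=W'+sV$ with $s=\langle W,\Sigma V\rangle/\langle V,\Sigma V\rangle$. The variable $s$ is a nondegenerate centered Gaussian, independent of $(W',\Xi)$, and
$$
\langle V,\mathsf HV\rangle=\sigma^{-2}\langle V,\Sigma V\rangle\;\mathbb E\big[s\,\partial_V\omega(W'+sV)\big].
$$
Given $(W',\Xi)$, the derivative on the right is nondecreasing in $s$. Its limits at $\pm\infty$ differ by $2\|PVCQ\|_*>0$. Its covariance with $s$ is thus strictly positive, so $\langle V,\mathsf HV\rangle>0$. ∎

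### Corollary 2 (Average curves)

*Proof.* Put $\bar z=\mathbb Ez(X)$. The AMSE is the quadratic form of the operator $AV=\mathbb E[\psi\psi^\top]V\bar z\bar z^\top$, whose range is $\{w\bar z^\top:w\in\mathbb R^L\}$.

Let $\delta_l$ be the $l$th coordinate vector, and choose $V_l$ with $V_lz(x)=\delta_l/e_l(x)$. Since $G(x)=\operatorname{diag}(e_1(x),\dots,e_L(x))$,
$$
\Sigma V_l=\mathbb E[G(X)V_lz(X)z(X)^\top]=\delta_l\bar z^\top.
$$
So $V_l$ lies in the range of $\Sigma^{-1}A$. Moreover, $PV_lCQ=(P\delta_l)\otimes(Qw_l)$.

For an additive response with $r\ge1$, the range of $M_0$ is the line through $\mathbf 1$. The spanning condition forces $L\ge2$, so $P\delta_l\ne0$ for every $l$. The kernel of $Q$ is also a line, so the same condition gives $Qw_l\ne0$ for some $l$. Lemma 1 now gives a strictly negative derivative at $c=0$. ∎
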